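# The Outcome Range Problem in Interval Network Flows: A Classification of Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome range problem asks for the extreme values of a linear function over all optimal solutions of a linear program with interval data. We study it for minimum cost flows with interval bounds and costs, on a fixed minor-closed class of graphs, with parallel arcs allowed. Suppose first that the outcome function involves a bounded number of arcs, which covers the interval hull of the optimal set. Five explicit families of graphs then decide the complexity. If the class omits a member of each family, the problem is solvable in polynomial time. Otherwise it is NP-hard even to decide whether a given arc is ever used. In that case the problem is pseudo-polynomially solvable if the class omits a planar graph, and strongly NP-hard if it does not. For unrestricted outcome functions, the problem is polynomial if the blocks have bounded order and NP-hard otherwise. The main tools are a switching theorem for fans and a structure theorem for the graphs that exclude the five families.

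## 1. Introduction

A planner who solves a transportation model often needs to know more than its cost. The planner may ask how much traffic one road can receive, or how many patients of one community can be sent to a distant clinic. When supplies, demands and capacities are known only within intervals, the answer is a range, taken over the optimal plans of all scenarios.

Mohammadi and Gentili [13] introduced this *outcome range problem*. They proved it NP-hard for interval right-hand sides, identified two polynomial cases, and proposed a local search and a super-set method. One polynomial case requires a single basis to be optimal in every scenario. The other requires the outcome function to be optimized by every optimal basis. Neither can be expected when intervals are wide. Their motivating example is a network, which raises the question answered here: *on which networks can the range be computed exactly, whatever the data?*

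Earlier work falls into four groups.

1. For general programs, Garajová and Hladík [6] proved that the interval hull of the optimal set is NP-hard to compute, and an exact method is given in [7]. Hardness persists with one parameter [17]. Continuity properties of one-parameter outcomes are studied in [11].
2. Disser and Skutella [2] showed that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc.
3. The worst optimal *value* of an interval flow problem is NP-hard to compute [10]. Rada et al. [15] showed this for interval capacities on series-parallel graphs, where they also gave a pseudo-polynomial algorithm.
4. On series-parallel graphs, each optimal arc flow depends monotonically on the data of each other arc [3, 4, 5]. Beyond this monotone setting, Labbé et al. [12] solved a related uncertainty problem for gas flows on a single cycle.

We classify every minor-closed class of graphs (Theorems 1 and 2). The tractable side goes well beyond monotone networks. For outcomes on boundedly many arcs, it includes wheels and all transportation problems whose routes form a bounded number of independent cycles, with no restriction on the number or width of the intervals.

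Section 2 gives an example, and Section 3 states the results. Section 4 contains the hardness proofs. Section 5 develops the structural properties, which Section 6 turns into algorithms. Section 7 applies them to transportation, and Section 8 concludes.

## 2. Why Extremal Scenarios Are Not Enough: An Introductory Example

Consider three origins and two destinations. Each destination demands one unit. Origins 1 and 3 supply at most one unit each, and origin 2 supplies at most $\sigma\in[0,2]$. The available routes cost
$$c_{11}=2,\quad c_{12}=3,\quad c_{21}=c_{22}=1,\quad c_{31}=10 .$$
The optimal plan is unique:

| scenario | $x_{11}$ | $x_{12}$ | $x_{21}$ | $x_{22}$ | $x_{31}$ |
|---|---|---|---|---|---|
| $0\le\sigma\le1$ | $\sigma$ | $1-\sigma$ | $0$ | $\sigma$ | $1-\sigma$ |
| $1\le\sigma\le2$ | $2-\sigma$ | $0$ | $\sigma-1$ | $1$ | $0$ |

The outcome $f(x)=x_{11}$ vanishes in both extremal scenarios, yet its range is $[0,1]$. After adding a root joined to all origins and destinations, this network has a $K_4$ minor. One such minor destroys monotonicity. We will see that hardness requires many of them, arranged in one of five ways.

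## 3. The Outcome Range Problem on Networks

A *network* is a loopless directed multigraph with node set $V$ and incidence matrix $A$. It carries interval vectors $\mathbf l,\mathbf u,\mathbf c$ of lower bounds, capacities and costs, with finite integer endpoints. A *scenario* is a choice $(l,u,c)\in\mathbf l\times\mathbf u\times\mathbf c$. It defines the program
$$\min\ c^Tx\quad\text{subject to}\quad Ax=0,\quad l\le x\le u .$$
Supplies and demands are modeled as bounds on arcs to a root. Let $\Omega$ be the union of the optimal sets of the feasible scenarios. Given $f(x)=r^Tx$ with integer $r$, the outcome range problem is to compute
$$\underline f=\min\{f(x):x\in\Omega\},\qquad \overline f=\max\{f(x):x\in\Omega\},$$
or to report that $\Omega$ is empty.

### 3.1. Our Focus

The *graph* of a network is its underlying simple undirected graph. For a class $\mathcal G$, let ORP$(\mathcal G)$ be the problem on networks whose graph lies in $\mathcal G$. Let ORP$(\mathcal G,q)$ be the case in which $r$ has at most $q$ nonzero entries. The case $q=1$ gives the interval hull of $\Omega$.

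**Definition 1.** The five *obstruction families* consist of the following graphs, for $n\ge2$.

- The complete bipartite graph $K_{3,n}$.
- The *double fan* $D_n$: a path $v_1\dots v_n$ and two adjacent vertices $s,t$, both joined to every $v_i$.
- The *closed ladder* $L_n$: internally disjoint paths $s=p_0,\dots,p_n=t$ and $s=p'_0,\dots,p'_n=t$, the rungs $p_ip'_i$ for $0<i<n$, and the edge $st$.
- The *crossed chain* $X_n$: vertices $s_i,t_i$ for $0\le i\le n$, all four edges between $\{s_{i-1},t_{i-1}\}$ and $\{s_i,t_i\}$ for each $i\geq 1$, and the edges $s_0t_0$ and $s_nt_n$.
- The *triangle chain* $Y_n$: triangles $v_{i-1}v_iw_i$ for $1\le i\le n$, and a vertex $h$ joined to $v_0$, $v_n$ and every $w_i$.

In each family, every member is a minor of the next.

**Theorem 1.** *Fix a minor-closed class $\mathcal G$ and an integer $q\ge1$.*

1. *If $\mathcal G$ omits a member of each obstruction family, then ORP$(\mathcal G,q)$ is solvable in polynomial time.*
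2. *If $\mathcal G$ contains an entire obstruction family, then it is NP-hard to decide whether a given arc has positive flow in some $x\in\Omega$. This holds with fixed costs and zero lower bounds.*
3. *If $\mathcal G$ omits a planar graph, then ORP$(\mathcal G)$ is solvable in pseudo-polynomial time. Otherwise ORP$(\mathcal G,1)$ is strongly NP-hard.*

**Theorem 2.** *Fix a minor-closed class $\mathcal G$. If the blocks of its graphs have a bounded number of vertices, then ORP$(\mathcal G)$ is solvable in polynomial time. Otherwise it is NP-hard.*

## 4. Computational Complexity of the Outcome Range Problem

In this section all costs are fixed and all lower bounds are zero, so every scenario is feasible. An *optional arc* $(u,c)$ has capacity interval $[0,u]$ and cost $c$. An arc is *used* if its flow is positive.

**Observation 1.** An optimal circulation has no directed cycle of used arcs with positive cost. Conversely, a circulation $x$ with no such cycle is optimal for the capacities $u=x$.

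Both statements follow by decomposing a circulation into cycles.

We reduce from PARTITION: given positive integers $a_1,\dots,a_n$ with sum $2T$, decide whether $a(S)=\sum_{i\in S}a_i$ equals $T$ for some $S$.

**Proposition 1.** *Theorem 1(2) holds.*

*Proof.* Each construction has nodes $s,t$ and integers $\lambda,\gamma$. Two *return arcs* go from $t$ to $s$: an optional arc $e=(1,\gamma)$, and an arc of fixed capacity $\lambda-1$ and cost $\gamma-1$. An optimal flow that uses $e$ saturates the cheaper return arc. It therefore sends more than $\lambda-1$ units from $s$ to $t$ through the rest of the network.

In each case we show that such a flow yields a partition. We also show that a partition yields an $s$–$t$ flow of value $\lambda$ which, closed by the return arcs, has no positive used cycle. By Observation 1, $e$ is then used in some $x\in\Omega$.

*The families $K_{3,n}$ and $D_n$.* Take a tree containing nodes $v_1,\dots,v_n$, either a star with these leaves or a path. Give each tree edge an optional arc $(T,-1)$ in each direction. Add optional arcs $(a_i,1)$ from $s$ to $v_i$ and from $v_i$ to $t$. Put $\lambda=T$ and $\gamma=-1$. The graph is a minor of $K_{3,n+1}$ or equals $D_n$.

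Suppose $e$ is used. The cycle $s,v_i,t,s$ has cost $1$, so no $v_i$ uses both of its arcs of cost $1$. The indices using the first arc and those using the second form disjoint sets, each of weight more than $T-1$. This gives a partition.

Conversely, let $a(S)=T$. Send $a_i$ from $s$ to each $v_i$ with $i\in S$, route it through the tree, and send $a_j$ to $t$ from each $v_j$ with $j\notin S$. Every used cycle through a return arc contains a tree arc, so it costs at most $2-1-1=0$. Cycles within the tree are negative.

*The family $L_n$.* Give the $i$-th edge of each of the two paths the forward optional arcs $(1,0)$ and $(1,a_i)$. Give each rung an optional arc $(1,-T)$ in each direction. Put $\lambda=3$ and $\gamma=-T$.

Suppose $e$ is used. More than two units cross each stage $i$. Hence both paths carry flow at that stage, and at least one uses its arc of cost $a_i$. Closing either path with $e$ shows that its used costly arcs have total cost at most $T$. The two sets of stages cover all indices, so they give a partition.

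Conversely, send two units along the first path at the stages in $S$ and one unit at the other stages. Send the remainder along the second path, and balance through the rungs. A used cycle along one path costs at most $T-T=0$. A used cycle containing a rung costs at most $2T-T-T=0$.

*The families $X_n$ and $Y_n$.* In $X_n$, let $(s,t)=(s_0,t_0)$, call $s_nt_n$ the *carrier*, and give the edge $s_{i-1}t_i$ weight $a_i$. In $Y_n$, let $(s,t)=(v_0,h)$, call $v_nh$ the carrier, and give $w_iv_i$ weight $a_i$. All other edges have weight zero.

The carrier receives an optional arc $(4T,-2T)$ in each direction. Every other edge except $st$, of weight $a$ say, receives in each direction a *wide* optional arc $(5T,-a)$ and a *narrow* optional arc $(a,-3T)$. Put $\lambda=5T$ and $\gamma=3T$.

Suppose $e$ is used. Let $W$ be the set of nodes reachable from $s$ along used wide arcs. A simple path of wide arcs costs at least $-2T$, so $t\notin W$ by Observation 1. Only narrow arcs and the carrier take flow out of $W$. The edges of this cut therefore have weight more than $T-1$, hence at least $T$.

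The narrow arcs have total capacity $4T$, so some used simple $s$–$t$ path avoids them. This path leaves $W$ through the carrier. It never returns to $W$, since otherwise $t\in W$. Its wide arcs thus lie on edges outside the cut. Closing it with $e$ shows that these edges have weight at least $T$. The two disjoint edge sets give a partition.

Conversely, let $a(S)=T$, and choose two edges for each $i$:

| | $i\in S$ | $i\notin S$ |
|---|---|---|
| $X_n$ | $s_{i-1}s_i,\ t_{i-1}t_i$ | $s_{i-1}t_i,\ t_{i-1}s_i$ |
| $Y_n$ | $v_{i-1}v_i,\ w_ih$ | $v_{i-1}w_i,\ w_iv_i$ |

These edges form two disjoint trees, one containing $s$ and the other $t$. The carrier and the weighted edges with $i\in S$ join the two trees. The remaining weighted edges lie on the $s$–$t$ path formed by the trees and the carrier.

Send $4T$ across the carrier and $a_i$ across the narrow arc of each $i\in S$. Inside the trees, use wide arcs directed away from $s$ and towards $t$. Every used cycle contains a return arc and exactly one arc from the first tree to the second. It costs at most $3T-2T-T=0$ if that arc is the carrier, and at most $3T-3T=0$ otherwise. ∎

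The next two proofs are modeled on the longest-path and knapsack reductions of Rada et al. [15].

**Proposition 2.** *If $\mathcal G$ contains all planar graphs, then ORP$(\mathcal G,1)$ is strongly NP-hard.*

*Proof.* Take a planar graph with $n$ vertices and an edge $st$. Use an optional arc $e=(1,n-1)$ from $t$ to $s$, and optional arcs $(1,-1)$ in both directions on the other edges. By Observation 1, $e$ is used in some $x\in\Omega$ exactly when a Hamiltonian cycle contains $st$. Trying every edge decides planar Hamiltonicity, which is NP-complete [8]. ∎

**Proposition 3.** *If the blocks of the graphs in a minor-closed class $\mathcal G$ have unbounded order, then ORP$(\mathcal G)$ is NP-hard.*

*Proof.* Every large 2-connected graph has a long cycle or a large $K_{2,n}$ minor [14]. So $\mathcal G$ contains all cycles or all $K_{2,n}$.

For cycles, give the $i$-th edge of a path the forward optional arcs $(1,0)$ and $(1,a_i)$. The latter has outcome coefficient $a_i$. Close the path with an optional arc $(1,-T)$. Observation 1 gives $\overline f\le T$, with equality exactly when a partition exists.

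For $K_{2,n+1}$, use its minor consisting of the paths $s,v_i,t$ and the edge $st$. Join $s$ to $v_i$ by an arc of fixed capacity $2a_i-1$ and cost $0$, and by an optional arc $(1,1)$ with outcome coefficient $a_i$. Add optional arcs $(2a_i,0)$ from $v_i$ to $t$ and an optional arc $(2T,-2)$ from $t$ to $s$.

If an optimal flow sends $y_i$ through $v_i$, that node contributes $a_i\max\{0,y_i-2a_i+1\}\le y_i/2$ to $f$. Equality requires $y_i\in\{0,2a_i\}$. Hence $\overline f\le T$, and equality implies a partition. Conversely, given a partition $S$, close the arcs from $v_i$ to $t$ for $i\notin S$ and open all others fully. This gives $f=T$. ∎

## 5. Properties of the Outcome Range Problem

### 5.1. Bands

Given node potentials $\pi$, the *tension* of an arc $e=(i,j)$ is $\tau_e=\pi_i-\pi_j$. Following the theory of monotone networks [9], we describe each arc by the flow–tension pairs that it permits.

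**Definition 2.** A *band* is a set
$$B=\{(x,\tau):\varphi^-(\tau)\le x\le\varphi^+(\tau)\}.$$
Here $\varphi^-\le\varphi^+$ are nondecreasing step functions with finitely many steps, left- and right-continuous respectively, which agree for all large $|\tau|$. The *size* of $B$ is one plus their total number of steps.

The flows in $B$ form a compact interval $[\alpha,\beta]$. The band is bounded by two monotone *staircases*, the graphs of $\varphi^\pm$ with their jumps filled in. It is a union of closed, possibly unbounded boxes, whose number is linear in its size. Reversing an edge negates both coordinates and gives another band.

We may assume $\underline l_e\le\overline u_e$, since otherwise $\Omega$ is empty. After discarding values that occur in no feasible scenario, we may also assume $\overline l_e\le\overline u_e$ and $\underline l_e\le\underline u_e$. Let $M$ be an integer larger than $|V|$ times the largest absolute cost. Define the band $B_e$ by
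$$\varphi^-(\tau)=\begin{cases}\underline l_e,&\tau\le\overline c_e,\\ \underline u_e,&\overline c_e<\tau\le M,\\ \overline u_e,&\tau>M,\end{cases}\qquad
\varphi^+(\tau)=\begin{cases}\underline l_e,&\tau<-M,\\ \overline l_e,&-M\le\tau<\underline c_e,\\ \overline u_e,&\tau\ge\underline c_e.\end{cases}$$

**Lemma 1.** *A circulation $x$ lies in $\Omega$ if and only if there are potentials with $(x_e,\tau_e)\in B_e$ for every arc $e$.*

*Proof.* A feasible $x$ is optimal in a scenario exactly when, for some potentials, $\tau_e<c_e$ implies $x_e=l_e$ and $\tau_e>c_e$ implies $x_e=u_e$. Shortest path distances in the residual network give such potentials with $|\tau_e|\le M$.

For $|\tau_e|\le M$, the points of $B_e$ are exactly the pairs permitted by some choice of $(l_e,u_e,c_e)$. The other points of $B_e$ are also permitted by some choice. Different arcs choose their data independently. ∎

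Consider a graph with a band on each edge and some nodes designated as terminals. A *state* consists of a flow, conserved outside the terminals, and potentials that put every edge in its band.

A *selection* chooses a closed box inside each band. The states that *conform* to a selection, meaning that every edge lies in its box, form the product of a flow polyhedron and a potential polyhedron.

With two terminals $s,t$, the *response* is the set of pairs $(I,\pi_s-\pi_t)$ over all states, where $I$ is the net flow out of $s$. Each selection with a conforming state contributes one closed box to the response. That box is found by linear programming.

**Lemma 2.** *A nonempty response is a band.*

*Proof.* For $\theta\in[0,1]^E$, give edge $e$ the staircase of $(1-\theta_e)\varphi_e^-+\theta_e\varphi_e^+$. As $\theta_e$ varies, these staircases cover its band. Each is the subdifferential of a convex piecewise linear function $g_{e,\theta}$ on $[\alpha_e,\beta_e]$, which can be chosen continuous in $\theta$.

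The flows of the states on these staircases with $\pi_s-\pi_t=\tau$ are the minimizers of $\sum_e g_{e,\theta}(x_e)-\tau I$ over a fixed nonempty polytope. Their values $I$ form a compact interval whose ends are nondecreasing in $\tau$. For large $|\tau|$, this interval is the largest or the smallest feasible value of $I$, independently of $\theta$.

The interval is upper semicontinuous in $\theta$, and the cube is compact and connected. The union over $\theta$ is therefore a compact interval, again with nondecreasing ends. Finally, the response is a finite union of closed boxes, so these ends are step functions of the required kind. ∎

A subnetwork attached at two nodes can thus be replaced by one edge carrying its response. In a parallel connection, flow intervals add at each tension. In a series connection, tension intervals add at each flow. In both cases the size of the result is at most the sum of the sizes.

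### 5.2. Fans

A *fan* consists of a *rim* path $v_1\dots v_n$, a *hub* $h$, and the *spokes* $v_jh$. Its terminals are $v_1,v_n,h$.

Normalize $\pi_h=0$ and write $p_j=\pi_{v_j}$. Let $y_j$ be the flow from $v_{j+1}$ to $v_j$. Let $y_0$ be the flow leaving the fan at $v_1$, and $y_n$ the flow entering it at $v_n$. The spoke at $v_j$ then carries $y_j-y_{j-1}$. Put $N=2n-1$ and
$$(z_0,\dots,z_{N+1})=(y_0,p_1,y_1,\dots,p_n,y_n).$$
The states of the fan are the solutions of
$$P_i:=(z_i,\ z_{i+1}-z_{i-1})\in F_i,\qquad i=1,\dots,N. \tag{1}$$
Here $F_i$ is a rim band for even $i$, and a spoke band with its coordinates exchanged for odd $i$. The rest of the network sees only the *boundary values* $z_0,z_1,z_N,z_{N+1}$.

Call a point of a planar set *NW-extreme* if no point of the set is strictly above it and strictly to its left. Define *SE-extreme* symmetrically. The NW-extreme points of $F_i$ form its *upper* staircase, and the SE-extreme points form its *lower* staircase.

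The following theorem is in the spirit of bounds on the number of switchings in bang-bang control.

**Theorem 3.** *Every state of a fan has the same boundary values as a state of the following form. Apart from at most two exceptional indices, the indices form three consecutive, possibly empty stretches.*

1. *On the first, the points $P_i$ lie all on upper or all on lower staircases.*
2. *On the second, they lie alternately on upper and lower staircases.*
3. *On the third, they all lie on upper staircases.*

*Proof.* Fix a state $z$.

*Step 1: extending the bands.* Let $\mu>0$ bound the absolute tensions of all steps of the bands, and let $\rho=\max\{|p_1|,|p_n|\}$. Choose $R>2\rho+2(n+1)\mu$, larger than every absolute tension in $z$.

Restrict each rim band to tensions in $[-R,R]$. Then allow all flows above its maximum at tension $R$, and all flows below its minimum at tension $-R$. Each $F_i$ is now closed, and for every real $\xi$ its section
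$$F_i(\xi)=[\sigma_i^-(\xi),\sigma_i^+(\xi)]$$
is a nonempty compact interval with nondecreasing ends. The state $z$ still solves (1).

*Step 2: reachable sets.* Keep $z_0,z_1$ fixed. Let $S_i$ be the compact set of pairs $(z_{i-1},z_i)$ reachable under the first $i-1$ conditions of (1). We claim that its horizontal sections
$$A_i(\xi)=\{a:(a,\xi)\in S_i\}=[a_i^-(\xi),a_i^+(\xi)]$$
are nonempty exactly on an interval $J_i$, and are intervals with nondecreasing ends.

This is clear for the point $S_1$. If it holds for $S_i$, the vertical sections of $S_{i+1}$ are the intervals $A_i(\xi)+F_i(\xi)$ for $\xi\in J_i$, and their ends are nondecreasing.

Take $w$ between the extreme ordinates of $S_{i+1}$. The $\xi$ whose section has upper end at least $w$ form a closed final segment of $J_i$. Those whose section has lower end at most $w$ form a closed initial segment. The two segments cover $J_i$, so they meet in an interval. Its ends are nondecreasing in $w$, which proves the claim.

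In particular, $S_i$ has a componentwise least point, reached by always choosing $\sigma^-$. It has a greatest point, reached by always choosing $\sigma^+$.

*Step 3: tracing back.* Start from $(z_N,z_{N+1})\in S_{N+1}$. At $(\xi,w)\in S_{i+1}$ we must choose a predecessor $a\in A_i(\xi)$ with $w-a\in F_i(\xi)$.

Initially, choose the smallest such $a$. If $w-a=\sigma_i^+(\xi)$, then $P_i$ is on the upper staircase and we continue in the same way. Otherwise $a=a_i^-(\xi)$, so $(a,\xi)$ is NW-extreme in $S_i$. We declare $i$ exceptional and pass to the following rule.

Suppose $(\xi,w)$ is NW-extreme in $S_{i+1}$. There are two cases.

- Let $\xi>\min J_i$. The left limits $a_i^+(\xi-)$ and $\sigma_i^+(\xi-)$ lie in $A_i(\xi)$ and $F_i(\xi)$, by closedness. Their sum is at most $w$, by extremality. So we can choose $a\ge a_i^+(\xi-)$ with $w-a\ge\sigma_i^+(\xi-)$. Then $P_i$ is on the upper staircase, and $(a,\xi)$ is SE-extreme in $S_i$.
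- Let $\xi=\min J_i$. Every $(a,\xi)\in S_i$ is then SE-extreme. Choose the smallest admissible $a$. Either $P_i$ is on the upper staircase, or $(a,\xi)$ is the least point of $S_i$. In the latter case, declare $i$ exceptional and reach that point along lower staircases.

The rule for an SE-extreme point is symmetric. It either uses the lower staircase and leads to an NW-extreme point, or ends at the greatest point of $S_i$. The staircases therefore alternate until the second exceptional index. We obtain a solution $z'$ of the extended system with the required pattern and boundary values.

*Step 4: the extension is not used.* Suppose that in $z'$ a rim edge carries more than its maximum flow from a node $v$ to a node $v'$. Then $\pi_v-\pi_{v'}=R$. By symmetry, assume $\pi_v\ge R/2$.

Between $\max\{\rho,\pi_{v'}\}$ and $\pi_v$ there is an open interval of length greater than $\mu$ containing no potential. Let $W$ be the set of nodes above it. This set contains $v$, but neither $v'$ nor a terminal.

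Every edge leaving $W$ has outward tension greater than $\mu$. It therefore carries at least its maximum outward flow, and $vv'$ carries more. The net outflow of $W$ is thus larger in $z'$ than in $z$. Both are zero by conservation, a contradiction.

So $z'$ is a state of the original fan. Within the original flow ranges, the extended staircases lie on the original ones. ∎

**Lemma 3.** *Suppose that each $F_i$ in a stretch of (1) is a single staircase, and that they have $K$ segments in total, counting rays. In polynomial time one can list $K^{O(1)}$ selections of segments such that every solution on the stretch conforms to one of them.*

*Proof.* Call $i$ *pinned* if $z_i$ is the abscissa of a vertical segment of $F_i$. At an unpinned index, $P_i$ lies in the relative interior of a horizontal segment.

First consider solutions with no pinned index, and build their selections one index at a time. For a selection up to index $m$, the attainable values of $z_{m+1}$ form an interval. The number of extensions to index $m+1$ is at most one plus the number of abscissae of vertical segments of $F_{m+1}$ in that interval.

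Fix such an abscissa $\xi$. When $z_{m+1}=\xi$, the backward recurrence makes $z_{m-1},z_{m-2},\dots$ alternately nonincreasing and nondecreasing functions of $z_m$. Hence at most $K$ selections attain $\xi$. Summing over all abscissae gives at most $1+K^2$ selections. They are listed by testing each extension with a linear system that has strict inequalities.

For a general solution, enumerate the first and last pinned indices $i\le j$ and their values. There are at most $K^2$ choices, and each fixes the segments at $i$ and $j$. The preceding argument handles the indices before $i$ and after $j$.

For the indices between them, take two solutions with these values of $z_i,z_j$, and let $\delta$ be their difference. Then
$$\sum_{i<m<j}\delta_m(\delta_{m+1}-\delta_{m-1})=\delta_{j-1}\delta_j-\delta_i\delta_{i+1}=0 .$$
Every term is nonnegative by monotonicity, so every term vanishes. Thus any two possible points $P_m$ share a coordinate. On a staircase, such points all lie on one segment. A single selection therefore covers the middle part.

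To find it, propagate the attainable pairs forward from the fixed value $z_i$ and backward from the fixed value $z_j$. Each step adds two staircases, so each propagated set is empty or a staircase with $O(K)$ segments. Comparing the two sets at index $m$ gives the possible points $P_m$. ∎

**Corollary 1.** *For a fan, one can list in polynomial time a family of selections such that every state has the same boundary values as a state conforming to one of them.*

*Proof.* Enumerate the exceptional indices of Theorem 3, a box at each, and the patterns of the three stretches. Apply Lemma 3 to each stretch and combine the lists. ∎

### 5.3. Networks Without Obstructions

Call a graph *$k$-free* if it has none of $K_{3,k},D_k,L_k,X_k,Y_k$ as a minor.

We use the decomposition of a 2-connected multigraph into triconnected components, which is computable in polynomial time [18]. It is a tree whose nodes carry *skeletons*. A skeleton is a cycle, a *bundle* of parallel edges, or a simple 3-connected graph, in which case the node is *rigid*.

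Adjacent skeletons share one virtual edge. Gluing along the virtual edges and deleting them recovers the multigraph. No two cycles and no two bundles are adjacent. Every branch of the tree can be reduced, as a minor, to its virtual edge.

**Lemma 4.** *In the decomposition tree of a $k$-free multigraph, every path contains fewer than $3k$ rigid nodes.*

*Proof.* Any two edges $g,g'$ of a simple 3-connected graph survive in a $K_4$ minor. To see this, take a cycle through both. Since $\{g,g'\}$ is not an edge cut, a path joins the two parts left by deleting them from the cycle. We obtain three internally disjoint paths with common ends, with $g$ and $g'$ on different paths. At least two of the paths have interior vertices. The common ends do not separate the graph, so a further path joins the interiors of two of them. This gives a subdivision of $K_4$ with $g,g'$ on different subdivided edges.

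A tree path with $3k$ rigid nodes therefore gives a minor consisting of $3k$ copies of $K_4$ glued in a row. The $i$-th copy has distinguished edges $g_{i-1}\ne g_i$, and the shared ones are deleted.

Each copy contains two disjoint paths from the ends of $g_{i-1}$ to the ends of $g_i$. One of them is trivial if these edges are adjacent. Together these paths form two *rails*. Any copy can be eliminated by contracting its parts of the rails and deleting the rest.

Either $k$ copies have disjoint distinguished edges, or $k$ copies have their common end on the same rail. Eliminating all other copies leaves $X_k$ or $Y_k$. ∎

A fan *in a graph* is a fan whose rim vertices all have degree three. It is *long* if its rim has at least four vertices.

We use the following theorem of Oporowski, Oxley and Thomas [14]: for every $m$, each sufficiently large 3-connected graph contains a subdivision of the wheel with $m$ spokes, of $L_m$, or of $K_{3,m}$. The next lemma resembles the decomposition of $K_{2,n}$-minor-free graphs into a bounded part, fans and strips due to Ding [1].

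**Lemma 5.** *For each $k$, the $k$-free simple 3-connected graphs with no long fan have bounded order.*

*Proof.* Suppose there is a sequence of such graphs $G$ with order tending to infinity. "Many" will mean a number that tends to infinity along the sequence. We pass to a subsequence whenever we distinguish cases.

By [14], $G$ contains a subdivided wheel with many spokes. Let $h$ be its hub, and let $P$ be its rim with one edge removed. We derive one of two contradictions.

**(A)** *There are disjoint connected subgraphs $Z_1,Z_2,Z$ such that $Z$ contains many disjoint connected subgraphs, each adjacent to both $Z_1$ and $Z_2$.*

Contract $Z_1$ and $Z_2$, and contract $Z$ to a connected graph with one vertex for each of these subgraphs. That graph has a long path or a vertex of large degree. This gives a $D_k$ or $K_{3,k}$ minor.

**(B)** *There are many disjoint subgraphs of $G-h$, each meeting $P$ in a subpath, with the following property. Each contains a cycle that is joined, within the subgraph and $h$, by three disjoint paths to $h$ and to the two ends of the subpath.*

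The paths to the ends may be trivial. Contract each subgraph to a triangle on these two ends and a neighbor of $h$, and contract $P$ between the subgraphs. Any $k+2$ of the triangles give a $Y_k$ minor.

A *link* is either an edge outside $P$ with both ends on $P$, or a component of $G-P-h$ with its incident edges. By 3-connectivity, a link has at least two attachments on $P$. Its *span* is the smallest subpath of $P$ containing them. Its *interior* is the component, or is empty for an edge.

Suppose we are given many distinct vertices of $P$, called anchors, with a link attached at each. Among the spans, either many are pairwise disjoint or many have a common vertex $v$. In the second case, many of the corresponding anchors lie strictly on one side of $v$. We retain these anchors and let $Z$ be the part of $P$ strictly on that side. Each retained link also attaches to the path $P-Z$.

*Case 1: many spokes of the subdivided wheel have interior vertices.* If many of these spokes lie in one link, (A) holds with $Z_1=\{h\}$, $Z_2=P$, and the interior of that link as the third subgraph.

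Otherwise many lie in distinct links. Use their ends on $P$ as anchors. If many spans are disjoint, each span forms a cycle with a path through its link, and the link joins this cycle to $h$. So (B) holds.

If many spans have a common vertex, add the interiors of the retained links alternately to $\{h\}$ and to $P-Z$, obtaining $Z_1$ and $Z_2$. Cutting $Z$ into subpaths with one anchor of each kind gives (A).

*Case 2: many spokes are single edges.* Let $v_1,v_2,\dots$ be all neighbors of $h$ on $P$, in order. Call the closed subpaths between consecutive neighbors *gaps*. A link is *wide* if some $v_j$ is interior to its span.

Suppose many gaps contain an attachment of a wide link. Choose many disjoint such gaps, with an anchor in each. Disjoint spans give (B), with an edge $v_jh$ as the third path. A common vertex gives (A): take $Z_1=\{h\}$, let $Z_2$ consist of $P-Z$ and the interiors of the retained links, and use the chosen gaps inside $Z$.

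Hence there are many consecutive gaps containing no attachment of a wide link. Among any five consecutive gaps of this run, one contains the span of a link. Otherwise no link attaches to an interior vertex of their union. These vertices, at least four of them, would have degree three and be adjacent to $h$, forming a long fan.

So many disjoint gaps of the run contain a span. Take such a gap together with all links whose spans lie in it, omitting $h$. This subgraph contains a cycle, and it attaches to the rest of $G$ only through $h$ and the two ends of the gap. By Menger's theorem, three disjoint paths join the cycle to these three vertices. They cannot leave the subgraph before reaching them. Thus (B) holds. ∎

**Proposition 4.** *For each $k$ there is a constant $\kappa$ such that the edges of every $k$-free simple 3-connected graph can be partitioned, in polynomial time, into at most $\kappa$ fans and single edges.*

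*Proof.* A wheel is one fan and one edge, so assume that $G$ is not a wheel.

The hub of a long fan has degree at least four. It is therefore the only such neighbor of an interior rim vertex. It follows that distinct maximal long fans have disjoint rims.

Shorten each of them to three rim vertices as follows. Take consecutive rim vertices $v_1,v_2,v_3,v_4$, contract $v_2v_3$, delete the parallel spoke, and repeat.

This preserves 3-connectivity. A new 2-cut would correspond to a 3-cut containing $v_2$ and $v_3$. The vertex $v_2$ would then have neighbors in two different components. But its only neighbors outside the cut are among $v_1$ and $h$, which are adjacent.

Each hub has a neighbor outside any one of its fans, because $G$ is 3-connected and not a wheel. Hubs therefore keep degree at least four, and no new long fan appears. By Lemma 5, the shortened graph has bounded order. So $G$ has boundedly many maximal long fans and boundedly many other edges. ∎

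## 6. Solution Methods

Circulations split over the blocks of a network, and potentials can be shifted block by block. Hence $\Omega$ is the product of the optimal sets of the blocks, and their outcome ranges add. We may assume that the network is a single block. Blocks with at most two arcs are handled by enumerating selections.

### 6.1. Outcomes on Boundedly Many Arcs

*Proof of Theorem 1(1).* All graphs in $\mathcal G$ are $k$-free for some fixed $k$. Mark the arcs with $r_e\ne0$, or any one arc if there is none. Let $\mathcal T$ be the smallest subtree of the decomposition tree containing the marked arcs.

*Step 1: replace every branch outside $\mathcal T$ by its response.* Work from the leaves inward. If a response is empty, report that $\Omega$ is empty. At a cycle or a bundle, use series or parallel addition.

At a rigid node, apply Proposition 4 and remove the virtual edge to the parent. If that edge belongs to a fan, cut the fan there into at most two smaller fans and a bounded number of single edges.

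Now enumerate a selection from Corollary 1 for each fan, and a box for each single edge. There are polynomially many combinations, because the number of parts is bounded. Replacing the state of a fan by one with the same boundary values affects nothing outside it. The boxes contributed by these combinations therefore cover the response exactly. By Lemma 2 their union is a band, and we extract its two staircases.

At a non-rigid node, the new size is at most the sum of the children's sizes. At a rigid node, it is at most that sum raised to a constant power $\eta\geq 1$. By induction, a branch with $m$ arcs and at most $d$ rigid nodes on each downward path has a response of size at most $(Cm)^{\eta^d}$, for a constant $C$. Lemma 4 gives $d<3k$, so all sizes are polynomial.

The numbers also stay short. Each finite corner coordinate is an extreme flow or potential difference for a selection on the original arcs. It is thus an integer bounded by a sum of absolute band coordinates over a cut or a path.

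*Step 2: solve the remaining network.* The tree $\mathcal T$ has at most $q$ leaves, fewer than $q$ branching nodes, and, by Lemma 4, at most $3kq$ rigid nodes. Call a node *special* if it is rigid, branches in $\mathcal T$, or contains a marked arc. The other nodes form boundedly many paths.

In each non-rigid skeleton, merge all unmarked edges that do not lead into $\mathcal T$ into one band. The order of edges in a cycle is irrelevant to its equations. Special non-rigid skeletons now have bounded size.

Split each rigid skeleton by Proposition 4. Cut its fans at the marked arcs and at the virtual edges of $\mathcal T$. This leaves boundedly many fans and single edges.

Along a path of non-special nodes, bundles and cycles alternate. A bundle preserves the tension and changes the flow by an amount related to that tension through one band. A cycle preserves the flow and changes the tension in the same way. These are exactly the equations (1), after adding a spoke of zero flow at either end if needed. The boundary values are the flows and tensions of the two end virtual edges. So Corollary 1 applies to each such path.

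We now have boundedly many fans and single edges, and every marked arc is a single edge. Enumerate their selections as before. For each combination, minimize and maximize $r^Tx$ by linear programming, subject to the flow and potential equations. By Lemma 1 and Corollary 1, the extreme results are $\underline f$ and $\overline f$. If no combination is feasible, $\Omega$ is empty. ∎

### 6.2. Arbitrary Outcomes

*Proof of Theorem 1(3).* The hardness statement is Proposition 2. If $\mathcal G$ omits a planar graph, it has bounded treewidth [16].

For any selection on the original arcs, the flow polytope has integer vertices. The potential system consists of difference constraints with integer bounds of absolute value at most $M$. If feasible, it has an integer solution bounded by $|V|M$.

It therefore suffices to optimize over integer states of pseudo-polynomial magnitude. Use dynamic programming on a tree decomposition of bounded width. For each node of a bag, record its potential and the net outflow on the arcs processed so far. When processing an arc, enumerate its integer flow and check its band. When forgetting a node, require zero net outflow. The tables have pseudo-polynomial size. ∎

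*Proof of Theorem 2.* The hardness statement is Proposition 3. Suppose that a block has a bounded number of nodes. For each pair of nodes, sort the tensions at which a band of an arc between them has a step. The position of their potential difference in this list determines a box for every such arc. There are polynomially many combinations of positions, and each gives two linear programs. ∎

## 7. Application: Sparse Transportation Networks

Consider the transportation model of [13], with shipments limited by supplies and required to cover demands. Suppose that only some routes are available. They form a bipartite *route graph*. Its *cyclomatic number* is the number of edges outside a spanning forest.

**Corollary 2.** *Fix $\nu$ and $q$. For transportation problems whose route graph has cyclomatic number at most $\nu$, the range of an outcome function involving at most $q$ routes is computable in polynomial time. All supplies, demands, route capacities and costs may be intervals.*

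*Proof.* Add a root. Represent supplies as capacities of arcs from the root, and demands as lower bounds of arcs to the root. Use the largest total supply for any missing upper bound.

The resulting graph has a vertex whose deletion leaves cyclomatic number at most $\nu$. The graphs with this property form a minor-closed class. In each obstruction family, the cyclomatic number after deleting any one vertex tends to infinity with $n$. Theorem 1(1) therefore applies. ∎

The corollary covers the example of Section 2. It also covers ring systems in which each community can attend two neighboring providers. In such a system, the exact range of the total distance traveled by one community's patients is computable in polynomial time. A local search, by contrast, certifies only values inside that range.

## 8. Conclusions

For interval network flows on minor-closed classes, five families of graphs separate the polynomial cases from the NP-hard ones when the outcome involves boundedly many arcs. On the hard side, even zero and positive upper limits cannot be distinguished efficiently. So no polynomial super-set method can guarantee a finite ratio there unless P = NP. For unrestricted outcomes, the dividing line is the order of the blocks.

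The degree of our polynomial bound depends on the class and on $q$, and we have not implemented the algorithm. The hardness proofs use parallel arcs, negative costs and interval capacities throughout the network. They do not classify the narrower model in which only supplies and demands are uncertain. That classification, and an extension from graphs to totally unimodular matrices, remain open here.

## References

[1] G. Ding. Graphs without large $K_{2,n}$-minor. arXiv:1702.01355, 2017.

[2] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* 15, 2019. arXiv:1311.5935.

[3] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications* 10, 1965.

[4] D. Gale and T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics* 3, 1981.

[5] F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10, 1985.

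[6] E. Garajová and M. Hladík. On the optimal solution set in interval linear programming. *Computational Optimization and Applications* 72, 2019.

[7] E. Garajová, M. Rada and M. Hladík. Outcome range problem in interval linear programming: an exact approach. In *Integrated Uncertainty in Knowledge Modelling and Decision Making*, Springer, 2020.

[8] M. R. Garey, D. S. Johnson and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing* 5, 1976.

[9] G. J. Minty. Monotone networks. *Proceedings of the Royal Society A* 257, 1960.

[10] K. Hoppmann-Baum. On the complexity of computing maximum and minimum min-cost-flows. *Networks* 79, 2022.

[11] B. Istace, G. Derval, B. Miftari and Q. Louveaux. Analyzing changes in optimal variables in linear programming with uncertain parameters. arXiv:2606.18830, 2026.

[12] M. Labbé, F. Plein, M. Schmidt and J. Thürauf. Deciding feasibility of a booking in the European gas market on a cycle is in P for the case of passive networks. *Networks* 78, 2021.

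[13] M. Mohammadi and M. Gentili. The outcome range problem in interval linear programming. arXiv:1910.05913, 2019.

[14] B. Oporowski, J. Oxley and R. Thomas. Typical subgraphs of 3- and 4-connected graphs. *Journal of Combinatorial Theory, Series B* 57, 1993.

[15] M. Rada, M. Hladík, E. Radová Garajová, F. Carrabs, R. Cerulli and C. D'Ambrosio. Minimum cost network flow with interval capacities: the worst-case scenario. arXiv:2602.01360, 2026.

[16] N. Robertson and P. D. Seymour. Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41, 1986.

[17] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

[18] J. E. Hopcroft and R. E. Tarjan. Dividing a graph into triconnected components. *SIAM Journal on Computing* 2, 1973.
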